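\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tr}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sat}{sat}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assum}[thm]{Assumptions}
\numberwithin{equation}{section}

\title{A Sampled SQP Algorithm with Near-Optimal Reproducibility for Noisy Inequality Constrained Optimization in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small bounded worst-case noise must be for an optimization method to return the point it would have returned without noise. Consider smooth nonconvex problems with $n$ variables, $m$ inequality constraints, Hessians bounded by $L$, and a feasible starting point with objective gap at most $\Gamma$. Let $\delta$ be the accuracy required in the Fritz John conditions, let $T=L\Gamma/\delta^2\ge1$, and suppose the errors are at most $\eta\delta$ in gradients and $\eta\delta^2/L$ in values. We give a randomized sequential quadratic programming (SQP) method that attains this accuracy in $O(T)$ evaluations when $\eta\le 1/64$, with no constraint qualification. The noise changes the distribution of its output by $O(\eta\sqrt{nT\log(m+2)})$ in total variation. Our main result is that the threshold $\eta\approx(nT)^{-1/2}$ is optimal, up to logarithmic factors, when $n$ is large and $C\log^2n\le T\le n^{1/4}$. For every algorithm that attains this accuracy, even with unlimited evaluations, there is a problem with at most $T$ constraints on which noise of level $O(\log^{7/2}n/\sqrt{nT})$ moves the output by more than $\sqrt{\Gamma/L}$ with probability at least $3/4$.
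\end{abstract}

\section{Introduction}

When the functions in an optimization problem come from a simulation or an inner iterative solver, their values and derivatives carry errors that cannot be removed. Several recent papers adapt SQP and interior-point methods to bounded errors in the objective and the constraints \cite{OBN,BSZ,CDW,OB}. They show that the iterates reach a region in which a stationarity measure is small.

A user usually hopes for more, namely that the noisy run gives the answer an exact run would have given. This is also how such methods are tested. Oztoprak and Byrd \cite{OB} solve each test problem without noise, and then measure noisy runs against the resulting objective value. They also point out that it is unclear which iterate a noisy run should return. On a nonconvex problem, a stationarity bound does not say that the two runs end anywhere near each other. This raises a question about the returned point itself: how small must the noise be before \emph{some} algorithm can guarantee that the two runs agree?

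In this paper we answer the question in high dimension, up to logarithmic factors. We consider worst-case noise and problems with a feasible starting point, and use the notation of the abstract. Theorem~\ref{thm:upper} gives an algorithm for which a constant noise level $\eta$ suffices for accuracy, and $\eta\ll(nT\log(m+2))^{-1/2}$ suffices for agreement. Theorem~\ref{thm:lower}, the main result, shows that no algorithm achieves even rough agreement at the level $\eta=C\log^{7/2}n/\sqrt{nT}$, provided $n$ is large, $C\log^2 n\le T\le n^{1/4}$, and $T$ constraints are allowed. In this range, and with polynomially many constraints, the gradient error that can be tolerated is therefore of order
\[
\frac{\delta^2}{\sqrt{nL\Gamma}}
\]
up to logarithms, when the error in values is $\delta/L$ times as large. The factor $\sqrt T$ in the upper bound comes from adding up the effect of noise over $T$ iterations. One might expect to avoid it by global search, because the output is a single point of $\R^n$. The lower bound shows that it remains even for an algorithm that reads the noisy functions in their entirety.

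The closest earlier work is that of Ahn et al.\ \cite{Ahn}. They study the distance between the outputs of two runs in convex optimization and obtain bounds that do not depend on the dimension. Dimension-dependent lower bounds for \emph{identical} outputs are known for mean estimation \cite{Hopkins}; they do not rule out nearby outputs and have no analogue of the factor $\sqrt T$. Fleming and Yoshida \cite{FY} prove polynomial sensitivity lower bounds for discrete approximation problems. In differentially private nonconvex optimization, the upper bounds of \cite{Arora,Lowy} exceed the lower bound inherited from convex problems. That gap resembles the one closed here, although the perturbation model is different. We know of no published lower bound for our problem that contains both $n$ and $T$.

Several ingredients are borrowed. Our subproblem is a smoothed form of the direction-finding problem of Pironneau and Polak \cite{PP}. Sampling a step instead of minimizing is the exponential mechanism \cite{MT}, whose regularized form is studied in \cite{GLL}. Hard problems that must be traversed in stages appear in \cite{Carmon}, and sparse parity maps that spread errors are standard in coding theory \cite{Spielman}. The lower bound rests on a phenomenon from coarse geometry: regular graphs of large girth have no slowly varying local partitions of unity \cite{Willett}, yet some of them embed coarsely in Hilbert space \cite{AGS}. We need a quantitative finite-dimensional version, which we obtain by a random labeling in the spirit of \cite{Osajda}. The new step is to use such a graph to compress a block of variables, so that inequality constraints can force the same block to be used many times.

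Section 2 states the assumptions and the algorithm, and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 concludes.

\section{A Sampled SQP Algorithm}

The problem of interest is
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c^i(x)\le0,\quad i=1,\dots,m,
\end{equation}
with $m\ge1$. We fix an accuracy $\delta>0$. Norms are Euclidean unless stated otherwise.

\begin{assum}[Assumptions on Problem \eqref{eq:nlp}]\label{as:nlp}\leavevmode
\begin{enumerate}
\item The functions $f$ and $c^i$ are twice continuously differentiable, and their Hessians have norm at most $L$.
\item A feasible point $x_0$ is given, and $f(x_0)-f(x)\le\Gamma$ for every feasible $x$. The number $T=L\Gamma/\delta^2$ is at least $1$.
\end{enumerate}
\end{assum}

\subsection{Definitions}

\paragraph{Noise level.} A tilde marks a noisy evaluation. The noise has \emph{level} $\eta$ if, for each $F\in\{f,c^1,\dots,c^m\}$, every evaluation satisfies
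\[
|\tilde F(x)-F(x)|\le\eta\delta^2/L,\qquad \|\tilde\nabla F(x)-\nabla F(x)\|\le\eta\delta .
\]
The errors may be random, and may depend on the point and on the earlier course of the run.

\paragraph{Accuracy.} We write $c^i_-=\max\{-c^i,0\}$.

\begin{Def}
A point $x$ is a \emph{$\delta$-solution} if $c^i(x)\le\delta^2/L$ for all $i$, and there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ such that
\[
\Big\|\lambda_0\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla c^i(x)\Big\|\le\delta,\qquad \sum_{i=1}^m\lambda_ic^i_-(x)\le\delta^2/L .
\]
\end{Def}

These are approximate Fritz John conditions. They describe an approximate KKT point when $\lambda_0$ is not small, and near-failure of the Mangasarian--Fromovitz condition otherwise. Normalizing the multipliers shows that an approximate KKT point with the same tolerances is a $\delta$-solution. Our lower bound therefore also covers algorithms that return such points.

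\paragraph{Agreement.} Let $x_*$ be the output of an algorithm with exact evaluations, and $\tilde x$ its output with noisy evaluations. A \emph{coupling} is a joint distribution of $x_*$ and $\tilde x$ with the correct marginals. Using the same random seed in both runs is one example. The total variation distance $d_{TV}(x_*,\tilde x)$ is the least probability of $x_*\ne\tilde x$ over all couplings.

\subsection{Algorithm Description}

Let $\clip(s)=\min\{1,\max\{0,s\}\}$, and set
\[
\tau=\frac{\delta^2}{16L},\qquad \mu=\frac{\tau}{\log(m+2)},\qquad \mathcal B=\{d:\|d\|\le\delta/L\}.
\]
At an iterate $x_k$ we form the linear models $\tilde l_0(d)=\tilde\nabla f(x_k)^Td$ and $\tilde l_i(d)=\tilde c^i(x_k)+\tilde\nabla c^i(x_k)^Td$. Minimizing $\max_i\tilde l_i(d)+\frac L2\|d\|^2$ is a quadratic program. We use its smoothed objective
\begin{equation}\label{eq:q}
\tilde q(d)=\mu\log\sum_{i=0}^m\exp\big(\tilde l_i(d)/\mu\big)+\frac L2\|d\|^2 ,
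\end{equation}
whose first term lies between $\max_i\tilde l_i(d)$ and $\max_i\tilde l_i(d)+\tau$. The symbols $l_i$ and $q$ denote the same functions built from exact data.

\begin{algorithm}[h]
\caption{Sampled SQP}\label{alg}
\begin{algorithmic}[1]
\State \textit{[Initialize.]} Set $k=0$.
\State \textit{[Build model.]} Evaluate at $x_k$, form \eqref{eq:q}, and compute $\tilde q_{\min}=\min_{\mathcal B}\tilde q$.
\State \textit{[Test for termination.]} Let $\tilde\varphi=\frac\pi2\clip(-\tilde q_{\min}/\tau-4)$. With probability $\cos^2\tilde\varphi$, return $x_k$.
\State \textit{[Sample step.]} Let $\tilde\omega(d)=\clip(-\tilde q(d)/\tau-1)$. Draw $d_k\in\mathcal B$ with density proportional to $\tilde\omega(d)^2\exp(-n\tilde q(d)/\tau)$.
\State Set $x_{k+1}=x_k+d_k$ and $k=k+1$. Go to Step 2.
\end{algorithmic}
\end{algorithm}

Step 4 is reached only if $\tilde q_{\min}<-4\tau$, so its density is well defined. The algorithm needs $L$ and $\delta$, but neither $\Gamma$ nor $\eta$. We count evaluations only, and assume that the minimization and the sampling are exact.

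\section{Convergence Analysis}

In this section Assumptions~\ref{as:nlp} hold and $\eta\le1/64$. Put $\xi=32\eta\le\frac12$. On $\mathcal B$ we have
\begin{equation}\label{eq:err}
|\tilde l_i-l_i|\le2\eta\delta^2/L=\xi\tau,\qquad\text{and hence}\qquad |\tilde q-q|\le\xi\tau .
\end{equation}

\subsection{Termination}

\begin{lem}\label{lem:term}
All iterates are feasible. Algorithm~\ref{alg} takes at most $32T$ steps and returns a $\delta$-solution.
\end{lem}

\begin{proof}
A sampled step has $\tilde q(d_k)<-\tau$. By \eqref{eq:err}, $l_i(d_k)+\frac L2\|d_k\|^2\le-\tau/2$ for every $i$. Thus $c^i(x_{k+1})\le-\tau/2$ and $f(x_{k+1})\le f(x_k)-\tau/2$. There are at most $2\Gamma/\tau=32T$ steps.

At termination $\tilde q_{\min}>-5\tau$, so $\max_il_i(d)+\frac L2\|d\|^2\ge-7\tau$ on $\mathcal B$. The minimax theorem gives $\lambda$ in the simplex such that, with $g=\sum_i\lambda_i\nabla l_i$,
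\[
-\sum_{i\ge1}\lambda_ic^i_-(x_k)+\min_{d\in\mathcal B}\Big(g^Td+\frac L2\|d\|^2\Big)\ge-7\tau .
\]
Both terms are nonpositive. If $\|g\|>\delta$, the second is less than $-\delta^2/(2L)=-8\tau$, which is impossible. Hence $\|g\|\le\delta$ and $\sum_i\lambda_ic^i_-(x_k)\le7\tau\le\delta^2/L$.
\end{proof}

\subsection{Effect of Noise on the Output}

The outcome of an iteration is either ``stop'' or a step in $\mathcal B$. The Hellinger distance between two distributions is the $L^2$ distance between the square roots of their densities. It is an upper bound for their total variation distance.

\begin{lem}\label{lem:hell}
At any point, the Hellinger distance between the outcome distributions with exact and noisy data is at most $h=7\xi\sqrt{n\log(m+2)}$.
\end{lem}

\begin{proof}
For $s\in[0,1]$, let $q_s$ be the function \eqref{eq:q} built from $l_i+s\,e_i$, where $e_i=\tilde l_i-l_i$. Let $g_i$ be the gradient of $l_i+s\,e_i$, let $\lambda(d)$ be the normalized exponential weights in \eqref{eq:q}, and let $p_s$ be the density on $\mathcal B$ proportional to $\exp(-nq_s/\tau)$. With a dot for $\partial/\partial s$,
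\[
\dot q_s=\sum_i\lambda_ie_i,\qquad \nabla\dot q_s=\sum_i\lambda_i\nabla e_i+\frac{\Cov_\lambda(g,e)}\mu,\qquad \nabla^2q_s=LI+\frac{\Cov_\lambda(g,g)}\mu .
\]
The Cauchy--Schwarz inequality gives, for any $v\in\R^n$,
\[
(v^T\nabla\dot q_s)^2\le\Big(\frac{\eta^2\delta^2}L+\frac{\xi^2\tau^2}\mu\Big)v^T\nabla^2q_s\,v\le\frac{2\xi^2\tau^2}\mu\,v^T\nabla^2q_s\,v .
\]
The Brascamp--Lieb inequality \cite{BL} states that $\Var(F)\le\E[\nabla F^T(\nabla^2U)^{-1}\nabla F]$ under a density proportional to $e^{-U}$ on a convex set, when $\nabla^2U\succ0$. It yields $\Var_{p_s}(\dot q_s)\le2\xi^2\tau^3/(n\mu)$. Since $\|\partial_s\sqrt{p_s}\|_{L^2}=\frac n{2\tau}\Var_{p_s}(\dot q_s)^{1/2}$,
\begin{equation}\label{eq:gibbs}
\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}\le\xi\sqrt{n\log(m+2)/2}.
\end{equation}

We next recall a bound that appears, for linear functions, in \cite{KV}. Let $I(b)=\int_{\mathcal B}e^{-b(q-q_{\min})}$. Contracting $\mathcal B$ towards the minimizer and using convexity gives $I(rb)\ge r^{-n}I(b)$ for $r\ge1$. Differentiating at $r=1$, with $b=n/\tau$, shows that $\E_{p_0}(q-q_{\min})\le\tau$.

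The square root of the exact outcome density is $(\cos\varphi,\ \sin\varphi\cdot\omega\sqrt{p_0}/\|\omega\sqrt{p_0}\|_{L^2})$, and the noisy one has the same form. By \eqref{eq:err}, $|\varphi-\tilde\varphi|\le\pi\xi/2$ and $|\omega-\tilde\omega|\le\xi$. If either angle is zero, the distance is at most $\pi\xi/2$. Otherwise $q_{\min}<-4\tau$, and Markov's inequality shows that $\omega=1$ with $p_0$-probability at least $\frac12$. Normalization then increases the distance between $\omega\sqrt{p_0}$ and $\tilde\omega\sqrt{p_1}$ by a factor of at most $2\sqrt2$. With \eqref{eq:gibbs}, the total distance is at most
\[
\frac{\pi\xi}2+2\sqrt2\,\Big(\xi+\xi\sqrt{n\log(m+2)/2}\Big)\le h .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:nlp} hold and the noise has level $\eta\le1/64$. Then Algorithm~\ref{alg} returns a feasible $\delta$-solution after at most $32T+1$ evaluations, and
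\[
d_{TV}(x_*,\tilde x)\le1300\,\eta\sqrt{nT\log(m+2)} .
\]
\end{thm}

\begin{proof}
The first claim is Lemma~\ref{lem:term}. For the second, condition on any randomness in the noise. Each run is a sequence of at most $33T$ outcomes, and runs with the same history are at the same point. By Lemma~\ref{lem:hell}, the conditional densities $p,\tilde p$ of the next outcome satisfy $\int\sqrt{p\tilde p}\ge1-h^2/2$. Integrating out the outcomes from last to first shows that the corresponding integral for the whole sequences is at least $1-33Th^2/2$. Their Hellinger distance is therefore at most $h\sqrt{33T}$.
\end{proof}

\section{A Lower Bound for All Algorithms}

We construct a finite family of problems with parameters $\theta_1,\dots,\theta_S$, each of which is a point of a graph. The objective rewards progress in a time variable $t$, and the constraints divide time into $S\approx T/\log^2n$ stages. In stage $j$, a feasible path must copy a long vector $\Lambda(\theta_j)$ into a workspace, amplify it, write a short record of the location of $\theta_j$, and erase the workspace. The records are short enough to fit together in $\R^n$, although every stage uses a workspace of about $n/2$ variables. Because the graph is locally a tree, no algorithm can choose these records in a stable way.

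Throughout this section $n$ exceeds an absolute constant, $O(\cdot)$ hides absolute constants, and $S$ is an integer with $81\le S\le n^{1/4}$. We set
\begin{gather*}
\alpha=10^{-5},\quad K=2/\alpha^2,\quad \gamma=\frac\alpha{70K},\quad D=\lceil6\log_2n\rceil,\quad P=2D+4,\quad \sigma=\frac\gamma{4P},\\
N=\Big\lfloor\frac n{2D}\Big\rfloor,\quad R=\lceil\sqrt N\rceil,\quad W=SPR,\quad M=\lfloor\sqrt S/9\rfloor,\quad \epsilon=\frac1{M\sqrt N}.
\end{gather*}
The number of nonzero entries of $v$ is $|v|_0$. We write $F\approx F'$ if the values and first derivatives of $F$ and $F'$ differ by $O(\epsilon)$ everywhere. We use the $C^2$ step function $a$ that equals $0$ on $(-\infty,0]$, $6s^5-15s^4+10s^3$ on $[0,1]$, and $1$ on $[1,\infty)$. It satisfies $0\le a'\le2$.

\subsection{Amplification}

\begin{lem}\label{lem:parity}
There are sets $I_1,\dots,I_N\subset\{1,\dots,N\}$ of size at most $K$, with each index in at most $K$ of them, such that the map $B(v)_i=\prod_{k\in I_i}v_k$ on $\{\pm1\}^N$ satisfies
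\[
\alpha N<|v-v'|_0\le2\alpha N\quad\Longrightarrow\quad|B(v)-B(v')|_0>3\alpha N .
\]
\end{lem}

\begin{proof}
Work over $\mathbb F_2$. Let the rows of an $N\times N$ matrix $A$ be independent sums of $1/\alpha$ random unit vectors. If $\alpha N/2\le|v|_0\le2\alpha N$, each entry of $Av$ is nonzero with probability at least $(1-e^{-1})/2>0.31$. By Hoeffding's inequality, $|Av|_0\le3\alpha N$ has probability at most $e^{-0.18N}$. There are at most $(e/2\alpha)^{2\alpha N}\le e^{0.01N}$ such $v$, so some $A$ has $|Av|_0>3\alpha N$ for all of them.

At most $\alpha N/2$ columns of $A$ have more than $K$ nonzero entries. Set these columns to zero. This has the effect of deleting at most $\alpha N/2$ entries of $v$, so the bound still holds when $\alpha N<|v|_0\le2\alpha N$. Let $I_i$ be the support of row $i$.
\end{proof}

A \emph{trace} is a sequence $Z=(Z_1,\dots,Z_D)$ of layers $Z_l\in\{\pm1\}^N$ such that $|Z_{l+1}-B(Z_l)|_0\le\alpha N/2$ for all $l<D$. Two traces are \emph{close} if they differ in at most $\alpha N$ entries in every layer.

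\begin{lem}\label{lem:trace}
Let $Z^0,\dots,Z^k$ be traces, each close to the next, with $k\le2^{D-1}$. Then $|Z^0_1-Z^k_1|_0\le\alpha N$.
\end{lem}

\begin{proof}
We show by induction on $i\le D-1$ that traces at most $2^i$ positions apart differ in at most $\alpha N$ entries in each layer $l\le D-i$. This holds for $i=0$. If it holds for $i$, then traces at most $2^{i+1}$ positions apart differ in at most $2\alpha N$ entries in these layers. Suppose they differ in more than $\alpha N$ entries in a layer $l\le D-i-1$. By Lemma~\ref{lem:parity}, they differ in more than $3\alpha N-\alpha N$ entries in layer $l+1$, a contradiction.
\end{proof}

\subsection{The Parameter Graph}

\begin{lem}\label{lem:graph}
Let $\ell=\lceil9\alpha N\rceil$. There is a finite connected $3$-regular graph $\G$ of girth greater than $2W+2+\ell$ whose vertices $y$ carry labels $\Lambda(y)\in\{\pm1\}^N$ and unit vectors $e(y)\in\R^{n_z}$, $n_z=O(W)$, with the following properties.
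\begin{enumerate}
\item[(a)] The labels of adjacent vertices differ in one entry.
\item[(b)] The labels at the ends of any path with $\ell$ edges differ in more than $4\alpha N$ entries.
\item[(c)] If $0<\dist(y,y')\le2W+2$, then $|e(y)^Te(y')|\le1/200$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a finite $3$-regular graph $\G_0$ of the required girth \cite{ES}. Give its edges independent uniform marks in $\{1,\dots,N\}$. Call a path with $\ell$ edges bad if at least $\ell/4$ of its marks repeat an earlier mark on the path. This has probability at most $2^\ell(\ell/N)^{\ell/4}\le5^{-\ell}$, since $\ell\le10\alpha N$. The path shares an edge with at most $\ell^22^\ell$ other such paths. As $e\,5^{-\ell}(\ell^22^\ell+1)\le1$, the Lov\'asz local lemma \cite{AS} gives a marking with no bad path. On each path, more than $\ell/2>4\alpha N$ marks then occur exactly once.

Form a graph on the pairs $(y,v)$ with $y$ a vertex of $\G_0$ and $v\in\{\pm1\}^N$. Crossing an edge of $\G_0$ with mark $i$ flips $v_i$. Let $\G$ be a component of this graph, and let $\Lambda(y,v)=v$. Since $\G$ covers $\G_0$, the girth bound, (a) and (b) hold.

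For (c), color the vertices greedily with $3\cdot2^{2W+2}$ colors, so that vertices within distance $2W+2$ have different colors. Random sign vectors in dimension $O(W)$, scaled to unit length, give one vector per color with all inner products at most $1/200$ in absolute value.
\end{proof}

We regard each edge as a segment of length $1$, and extend $\Lambda$ and $e$ linearly along it. Divide every edge into $M$ equal parts. The division points, including the vertices, are called \emph{sites}. Two sites at distance $1/M$ are \emph{neighbors}.

Let $\theta=(\theta_1,\dots,\theta_S)$ consist of independent random sites, each drawn with probability proportional to its number of neighbors. Let $\theta'$ be obtained by moving every $\theta_j$ independently to a uniformly random neighbor. The law of $(\theta,\theta')$ is symmetric. The next lemma is a form of Kesten's bound for the regular tree \cite{Kesten}, and is the source of the factor $\sqrt T$.

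\begin{lem}\label{lem:spec}
Let $y_1,\dots,y_S$ be vertices, and let $\psi\ge0$ vanish unless $\dist(\theta_j,y_j)<W$ for all $j$. Then $\E[\psi(\theta)\psi(\theta')]\le\E[\psi(\theta)^2]/80$.
\end{lem}

\begin{proof}
Identify the ball of radius $W$ about each $y_j$ with a ball in the infinite $3$-regular tree $\Tr$. Assign integer heights to the vertices of $\Tr$ so that each has one adjacent vertex a level higher and two a level lower. Put $F(y)=2^{\mathrm{height}(y)/2}$. The mean of $F$ over the vertices adjacent to $y$ is $F(y)\cos\vartheta$, where $\sin\vartheta=1/3$. At the $i$th site on the edge from $y$ to $y'$, put
\[
F=\frac{F(y)\sin((M-i)\vartheta/M)+F(y')\sin(i\vartheta/M)}{\sin\vartheta}>0 .
\]
By the addition formula for the sine, the mean of $F$ over the neighbors of any site is $\cos(\vartheta/M)$ times its value there. Let $\mathbf F(\theta)=\prod_jF(\theta_j)$. On the support of $\psi$ we have
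\[
2\psi(\theta)\psi(\theta')\le\psi(\theta)^2\frac{\mathbf F(\theta')}{\mathbf F(\theta)}+\psi(\theta')^2\frac{\mathbf F(\theta)}{\mathbf F(\theta')}.
\]
By symmetry, $\E[\psi(\theta)\psi(\theta')]\le\cos^S(\vartheta/M)\,\E[\psi(\theta)^2]$. Finally, $\cos^S(\vartheta/M)\le\exp(-S/(18M^2))\le e^{-4.5}<1/80$.
\end{proof}

\subsection{Compression}

\paragraph{Discrete compression.} A pair $(Z,\theta)$ of a trace and a single site is \emph{admissible} if $|Z_1-\Lambda(\theta)|_0\le\alpha N$. The vector $e(\theta)$ is a short record of the location of $\theta$, but it changes by about $1/M$ between neighbors. Given a trace, there is a record that changes $R$ times more slowly.

\begin{lem}\label{lem:H0}
There is a map $H_0$ from admissible pairs to $\R^{n_z}$ with the following properties.
\begin{enumerate}
\item[(a)] $H_0(Z,\theta)$ is a convex combination of at most four vectors $e(y)$, for vertices $y$ with $\dist(y,\theta)\le3R+1$.
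\item[(b)] $\|H_0(Z,\theta)-H_0(Z,\theta')\|\le2\epsilon$ if $\theta$ and $\theta'$ are neighbors.
\item[(c)] $\|H_0(Z,\theta)-H_0(Z',\theta)\|\le4n^{-5}$ if $Z$ and $Z'$ are close.
\end{enumerate}
\end{lem}

\begin{proof}
Lift $\Lambda$ and $e$ to the universal covering tree $\Tr$ of $\G$. The construction below makes no arbitrary choices, so its result does not depend on the lift of $\theta$.

Allow two kinds of moves between admissible pairs. Replacing the site by a neighbor costs $0$, and replacing the trace by a close one costs $1$. Consider a sequence of moves of total cost at most $2^{D-1}$. By Lemma~\ref{lem:trace}, every site visited has a label within $2\alpha N$ entries of the initial $Z_1$. The sites visited include all sites on the geodesic from the first to the last. By Lemma~\ref{lem:graph}(b), this geodesic has length less than $\ell+1$.

Let $\cost(p)$ be the least cost of reaching the site $p$ from $(Z,\theta)$, and put $\beta=(\ell+1)2^{2-D}\le n^{-5}$. Splitting a sequence of moves into pieces of cost at most $2^{D-1}$ gives $\dist(\theta,p)\le\ell+1+\frac\beta2\cost(p)$. Hence, on bounded subsets of $\Tr$,
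\[
F(y)=\max_p\{\dist(y,p)-\beta\cost(p)\}
\]
is a maximum of finitely many terms. Since $F(y)\ge\dist(y,\theta)$, it has a minimizer $r$.

For any $y\ne r$, some $p$ attaining the maximum at $r$ has $r$ on its geodesic to $y$. Otherwise a short move from $r$ towards $y$ would decrease $F$. Therefore
\begin{equation}\label{eq:sharp}
F(y)\ge F(r)+\dist(y,r).
\end{equation}
In particular $r$ is unique. A move of cost $0$ leaves $F$ and $r$ unchanged. A move of cost $1$ changes $F$ by at most $\beta$. Adding \eqref{eq:sharp} for the old and new functions shows that it moves $r$ by at most $\beta$.

For $i\ge0$, let $p_i$ be the point reached by walking a distance $\max\{0,(i-2)R\}$ from $r$ towards $\theta$, stopping at $\theta$ if it is reached. Define
\[
H_0(Z,\theta)=\sum_{i\ge0}\max\Big\{0,\,1-\Big|\frac{\dist(r,\theta)}R-i\Big|\Big\}\,e(p_i).
\]
The weights sum to $1$. At most two are nonzero, and their points $p_i$ are within $3R$ of $\theta$. This proves (a).

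A point with nonzero weight either equals $r$ or is more than $R$ from $\theta$. It therefore does not move when $\theta$ is replaced by a neighbor. The weights change by at most $2/(MR)$ in total, which proves (b).

If $r$ moves by at most $\beta$, the weights change by at most $2\beta$ in total. Each $p_i$ moves by at most $\beta$, because two walkers heading for the same point of a tree at unit speed do not separate. Since $e$ is $2$-Lipschitz, (c) follows.
\end{proof}

\paragraph{The workspace.} The workspace is an array $u=(u_{l,i})\in\R^{D\times N}$. The optimization variables are the entries of $u/\sqrt N$, and all gradients and Hessians below refer to these variables.

For $q=1,\dots,K$, let $\mathrm{sg}_q(s)=2a(K(s+\frac12)-q+1)-1$. These functions equal the sign of $s$ when $|s|\ge\frac12$. At any $s$, at most one of them takes a value other than $\pm1$. For each $k$, give distinct numbers $q(i,k)\le K$ to the indices $i$ with $k\in I_i$. Define the targets
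\[
Y_{1,i}=\Lambda(\theta)_i,\qquad Y_{l,i}=\prod_{k\in I_i}\mathrm{sg}_{q(i,k)}(u_{l-1,k})\quad(l\ge2).
\]
Fix a compactly supported $C^2$ function $\chi:\R\to[0,1]$ with $\chi=1$ on $[-2,2]$ and $|\chi'|\le\frac12$. For activation levels $\mathbf a\in[0,1]^D$, let
\[
\rho_{l,i}=u_{l,i}-a_l\,\chi(u_{l,i})\,Y_{l,i},\qquad Q(u,\mathbf a,\theta)=\frac1N\sum_{l,i}\rho_{l,i}^2 .
\]
The function $\rho_{l,i}^2-u_{l,i}^2$ depends on $a_l$ and at most $K+1$ entries of $u$, and its first and second partial derivatives in them are $O(1)$. Each entry of $u$ occurs in at most $K+1$ terms. Replacing $\theta$ by a neighbor $\theta'$ changes one target by $2/M$. Consequently, in the variables $u/\sqrt N$ and any one $a_l$,
\begin{equation}\label{eq:Q}
\|\nabla^2Q\|=O(1),\qquad \partial Q/\partial a_l=O(1),\qquad Q(\cdot,\cdot,\theta)\approx Q(\cdot,\cdot,\theta').
\end{equation}

An entry of $u$ is \emph{undecided} if its absolute value is less than $\frac12$. A \emph{rounding} of $u$ is a sign array that agrees with the sign of $u$ at all other entries.

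\begin{lem}\label{lem:round}
If $Q(u,\mathbf 1,\theta)\le4\gamma$, then $(Z,\theta)$ is admissible for every rounding $Z$ of $u$, and any two roundings are close.
\end{lem}

\begin{proof}
Call $(l,i)$ faulty if $|\rho_{l,i}|>\frac12$. There are at most $16\gamma N$ faulty entries in total. If $(l,i)$ is not faulty, then $|u_{l,i}|\le2$. If also $Y_{l,i}=\pm1$, then $u_{l,i}$ is decided and has sign $Y_{l,i}$.

At most one target in layer $1$ differs from $\pm1$. By the choice of the numbers $q(i,k)$, an undecided entry of layer $l-1$ accounts for at most one such target in layer $l$. By induction, each layer has at most $16\gamma N+1\le17\gamma N$ undecided entries.

It follows that $|Z_1-\Lambda(\theta)|_0\le17\gamma N$ and $|Z_l-B(Z_{l-1})|_0\le16\gamma N+17K\gamma N\le\alpha N/2$. Two roundings differ in at most $17\gamma N$ entries per layer.
\end{proof}

\begin{lem}\label{lem:H}
There are $C^2$ maps $H(\cdot,\theta)$ into the unit ball of $\R^{n_z}$, with first and second derivatives $O(1)$, such that $H(\cdot,\theta)\approx H(\cdot,\theta')$ for neighbors $\theta,\theta'$. If $Q(u,\mathbf 1,\theta)\le2\gamma$, then $\|H(u,\theta)-e(y)\|\le0.88$ for some vertex $y$ with $\dist(y,\theta)\le3R+1$.
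\end{lem}

\begin{proof}
Let $Z$ have independent random signs with means $2a(u_{l,i}+\frac12)-1$, so that $Z$ is always a rounding of $u$. Set $H_0=0$ on pairs that are not admissible, and define
\[
\bar H(u,\theta)=\E\,H_0(Z,\theta),\qquad H(u,\theta)=\big(1-a(Q(u,\mathbf 1,\theta)/\gamma-2)\big)\,\bar H(u,\theta).
\]
The map $\bar H$ is a polynomial in the means, so it is $C^2$. Its first and second partial derivatives in the entries of $u$ vanish unless those entries are undecided. In that case they are bounded multiples of averaged differences of $H_0$ between roundings of $u$. Where $Q\le4\gamma$, they are $O(n^{-5})$ by Lemmas~\ref{lem:round} and \ref{lem:H0}(c). There, the first and second derivatives of $\bar H$ in $u/\sqrt N$ have norm $O(n^{-3})$.

The cutoff factor vanishes where $Q\ge3\gamma$. Since $Q\ge0$, \eqref{eq:Q} implies $\|\nabla Q\|^2=O(Q)$. The cutoff thus has first and second derivatives $O(1)$, and its value and gradient change by $O(\epsilon)$ between neighbors. If $Q\le3\gamma$ for one of two neighbors, then $Q\le4\gamma$ for both. The values of $\bar H$ then differ by at most $2\epsilon$ by Lemma~\ref{lem:H0}(b), and both derivatives are $O(n^{-3})=O(\epsilon)$. This proves the first sentence.

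If $Q\le2\gamma$, then $H=\bar H$ is within $4n^{-5}$ of a combination $\sum_yp_ye(y)$ as in Lemma~\ref{lem:H0}(a). Let $y$ have the largest weight, so that $p_y\ge\frac14$. For orthonormal vectors, the squared distance from the combination to $e(y)$ would be at most $1-p_y\le\frac34$. By Lemma~\ref{lem:graph}(c), it is at most $\frac34+(\frac32)^2/200<0.875^2$.
\end{proof}

\subsection{The Problem Instances}

Let $\theta=(\theta_1,\dots,\theta_S)$ be a tuple of sites. The variables are $x=(t,u/\sqrt N,z_1,\dots,z_S)$, with $t\in\R$ and records $z_j\in\R^{n_z}$. Stage $j$ has local time $s_j=t-(j-1)P$ and the following schedule.

\begin{center}
\begin{tabular}{ll}
\hline
Local time & Action\\
\hline
$[0,D]$ & switch on layers $1,\dots,D$ in turn\\
$[D,D+1]$ & write the record $z_j$\\
$[D+1,D+2]$ & switch on the constraint that checks $z_j$\\
$[D+2,D+3]$ & detach $z_j$ from the workspace\\
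$[D+3,2D+3]$ & switch off layers $D,\dots,1$ in turn\\
$[P-1,P]$ & reset the workspace tolerance\\
\hline
\end{tabular}
\end{center}

\paragraph{Record constraints.} Let $\phi(\zeta)=1-a(20\|\zeta\|-18)$, which equals $1$ for $\|\zeta\|\le0.9$ and $0$ for $\|\zeta\|\ge0.95$. For each vertex $y$ put
\[
A_y(\zeta,\theta_j)=\phi(\zeta-e(y))\max\Big\{0,1-\frac{\dist(y,\theta_j)}W\Big\},\qquad V(\zeta,\theta_j)=\sum_yA_y(\zeta,\theta_j).
\]
Suppose $\zeta$ is within $0.95$ of $k$ unit vectors with inner products at most $1/200$. Averaging the squared distances gives $0.95^2\ge1-1/k-1/200$, so $k\le10$. Hence at most $10$ terms of $V$ are nonzero at any point. The function $V$ vanishes for $\|\zeta\|\ge2$, and $V$ and its first two derivatives are $O(1)$. Replacing $\theta_j$ by a neighbor changes $V$ and $\nabla V$ by $O(1/(MW))$.

Define a scale $\kappa\ge1$ and a threshold $\nu$ by
\begin{align*}
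\kappa(s)^2&=1+\int_{-\infty}^s\big(a(r-D-3)-a(r-3SP)\big)\,dr,\\
\nu(s)&=-1+\frac32a(s-D-1)-\sigma\int_{-\infty}^s\frac{a(r-D-1)}{\kappa(r)^2}\,dr .
\end{align*}
We have $\kappa^2\le3SP$ everywhere, and $\kappa(s)^2\ge s-D-3$ for $s\le3SP$. For $s\le3SP+1$ the last integral is at most $4+\log n\le P$. Thus
\begin{equation}\label{eq:nu}
\tfrac12-\tfrac\gamma4\le\nu(s)\le\tfrac12\qquad\text{for }D+2\le s\le3SP+1 .
\end{equation}
The record constraints are
\[
c^j(x)=\kappa(s_j)^2\Big(\nu(s_j)-V\big(z_j/\kappa(s_j),\theta_j\big)\Big),\qquad j=1,\dots,S .
\]
Enlarging a record like the square root of its age lets $c^j$ decrease at the fixed rate $\sigma$ while $\nu$ hardly falls.

\paragraph{Workspace constraint.} Let $a_l(s)=a(s-l+1)-a(s+l-2D-3)$. Put $Q_\theta(t,u)=Q(u,\mathbf a(s_j),\theta_j)$ when $0\le s_j\le P$, and $Q_\theta(t,u)=\|u\|^2/N$ when $t\notin[0,SP]$. This function is $C^2$, and at most one activation level varies at any time. Define the tolerance
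\[
b(t)=\gamma+\sigma t-\sigma P\sum_{j=1}^Sa(s_j-P+1).
\]
It satisfies $b\le5\gamma/4$ for $t\le SP$, and $b'=\sigma$ except during resets. During a reset, $b\ge\gamma-\sigma$ and $b'\ge-\gamma/2$. Fix a nondecreasing $C^2$ function $\sat$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Let
\[
c^{S+1}(x)=Q_\theta(t,u)+\sum_{j=1}^S\big(1-a(s_j-D-2)\big)\sat\big(\|z_j-a(s_j-D)H(u,\theta_j)\|^2\big)-b(t).
\]

\paragraph{Objective.} Finally, let $f(x)=-\sigma t$ and $c^{S+2}(x)=t-2SP$. We call this problem $\mathcal P_\theta$. The point $x_0=0$ is feasible, and the objective gap is at most $2\sigma SP\le S$.

\begin{lem}\label{lem:smooth}
The functions of $\mathcal P_\theta$ are $C^2$ with Hessians $O(1)$. If $\theta'_j$ is a neighbor of $\theta_j$ for every $j$, then each constraint $c^i$ of $\mathcal P_\theta$ and its counterpart $c'^{\,i}$ in $\mathcal P_{\theta'}$ satisfy $c^i\approx c'^{\,i}$.
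\end{lem}

\begin{proof}
In $c^{S+1}$, the terms of past stages vanish. The terms of future stages are $\sat(\|z_j\|^2)$; they involve disjoint variables and do not depend on $\theta$. Only the current stage remains, and for it both claims follow from \eqref{eq:Q} and Lemma~\ref{lem:H}.

Now let $j\le S$. The function $(z,\kappa)\mapsto\kappa^2V(z/\kappa,\theta_j)$ is homogeneous of degree two and vanishes for $\|z\|\ge2\kappa$. Its Hessian is therefore $O(1)$ and its gradient is $O(\kappa)$. Since $\kappa'$ and $\kappa''$ are $O(1/\kappa)$, its Hessian in $(z_j,t)$ is $O(1)$. Also $(\kappa^2\nu)''=O(1)$, because $\nu$, $\nu'$ and $\kappa^2\nu''$ are bounded for $s\le3SP+1$, and $\kappa^2\nu$ is affine afterwards. Replacing $\theta_j$ by a neighbor changes $c^j$ and $\nabla c^j$ by $O(\kappa^2/(MW))=O(1/(MR))=O(\epsilon)$.
\end{proof}

\subsection{Location of the Solutions}

\begin{lem}\label{lem:dir}
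Suppose $t\le2SP-1$ and $c^i(x)\le\sigma/2$ for all $i$. There is a direction $w$ with $\|w\|=O(1)$ such that
\[
\nabla f(x)^Tw=-\sigma,\qquad \nabla c^i(x)^Tw\le-\sigma/2+O(1)\,c^i_-(x)\quad\text{for all }i .
\]
\end{lem}

\begin{proof}
A dot denotes the derivative along $w$. Set $\dot t=1$, and $\dot z_i=(\kappa'(s_i)/\kappa(s_i))z_i$ for every record with $s_i>D+3$. If $j$ is the current stage, add the following components.
\begin{itemize}
\item While layer $l$ is being switched on or off, set
\[
\dot u_{l,i}=\frac{a_l'\,\chi(u_{l,i})Y_{l,i}}{1-a_l\,\chi'(u_{l,i})Y_{l,i}},\qquad\text{so that }|\dot u_{l,i}|\le4 .
\]
\item While $z_j$ is being written, set $\dot z_j=a'(s_j-D)H(u,\theta_j)$.
\item During the reset, set $\dot u=-u$ and $\dot z_i=-z_i$ for $i>j$.
\end{itemize}
All other components are zero. The claims for $f$ and $c^{S+2}$ are immediate, since $c^{S+2}\le-1$. Note that when $t\le SP$, the nonnegative terms of $c^{S+1}$ sum to $c^{S+1}+b\le2\gamma$.

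\emph{Length of $w$.} The three listed components have length $O(1)$; for the reset this follows from the bound $2\gamma$. If $s_i>D+3$, then $c^i\le\sigma/2$ and \eqref{eq:nu} give $V>0$. Hence $\|z_i\|\le2\kappa(s_i)$ and $\|\dot z_i\|\le1/\kappa(s_i)$. The local times are spaced $P$ apart, so these squared lengths sum to at most $1+\sum_{k=1}^S1/(kP)\le2$.

\emph{Workspace constraint.} While layer $l$ is switched, $\dot\rho_{l,i}=0$ by construction. The next layer, if there is one, has activation level $0$, so no other residual changes. The record term of stage $j$ does not depend on $u$ at these times. During writing, $z_j-a(s_j-D)H$ has derivative zero. During detachment, the weight of the record term decreases. Outside resets we therefore have $\dot c^{S+1}\le-b'=-\sigma$. During a reset, $c^{S+1}+b=\|u\|^2/N+\sum_{i>j}\|z_i\|^2$, so
\[
\dot c^{S+1}=-2(c^{S+1}+b)-b'\le2c^{S+1}_--\gamma .
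\]

\emph{Record constraints.} If $s_i\ge D+2$, then $z_i/\kappa(s_i)$ has derivative zero, and
\[
\dot c^i=\frac{(\kappa^2)'}{\kappa^2}\,c^i+\kappa^2\nu'\le\frac\sigma2-\sigma .
\]
If $s_i<D+2$, then $\kappa=1$ and $\dot c^i=O(1)$, so it suffices to show $c^i\le-\frac14$. For $s_i\le D+1$ this holds because $\nu=-1$. For $D+1<s_i<D+2$, the workspace constraint gives $Q(u,\mathbf 1,\theta_i)\le2\gamma$ and $\|z_i-H(u,\theta_i)\|^2\le2\gamma$. By Lemma~\ref{lem:H}, $\|z_i-e(y)\|\le0.9$ for a vertex $y$ within $3R+1$ of $\theta_i$. Thus $V\ge1-(3R+1)/W\ge\frac34$, while $\nu\le\frac12$.
\end{proof}

Let $C_0\ge1$ be an absolute constant that bounds the Hessians in Lemma~\ref{lem:smooth} and both constants in Lemma~\ref{lem:dir}. Put $\delta_0=\sigma/(8C_0)$. By a \emph{solution} of $\mathcal P_\theta$ we mean a $\delta_0$-solution with $L=C_0$. We now attach to each solution a unit vector that is localized near $\theta$.

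\begin{lem}\label{lem:vec}
There is an absolute constant $c_0>0$ with the following property. To each solution $x$ of $\mathcal P_\theta$ one can assign a nonnegative unit vector $\Psi(x,\theta)$, continuous in $x$ and indexed by $S$-tuples $\mathbf y$ of vertices, such that:
\begin{enumerate}
\item[(a)] $\Psi_{\mathbf y}(x,\theta)=0$ unless $\dist(\theta_j,y_j)<W$ for all $j$.
\item[(b)] If every $\theta_j'$ is a neighbor of $\theta_j$, $x'$ is a solution of $\mathcal P_{\theta'}$, and $\|x-x'\|\le c_0\sqrt{SP}$, then $\Psi(x,\theta)^T\Psi(x',\theta')\ge\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
A solution has $c^i\le\delta_0^2/C_0\le\sigma/2$. Suppose $t\le2SP-1$. Combining the inequalities of Lemma~\ref{lem:dir} with the multipliers of the solution gives $-C_0\delta_0\le-\sigma/2+\delta_0^2$, which is false. Hence $|t-2SP|<1$, and $\kappa(s_j)^2\ge SP$ for all $j$.

Let $\zeta_j=z_j/\kappa(s_j)$. By \eqref{eq:nu}, $V(\zeta_j,\theta_j)\ge\frac14$, and so $\|\zeta_j\|\le2$. The vector $(A_y(\zeta_j,\theta_j))_y$ has at most $10$ nonzero entries, so its norm is at least $1/(4\sqrt{10})$. Let $\Psi_j$ be its normalization, and put $\Psi=\Psi_1\otimes\dots\otimes\Psi_S$. Then (a) holds.

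For (b), use primes for the quantities belonging to $x'$. Since $|t-t'|<2$ and $d\kappa/ds\le1/(2\kappa)$,
\[
\|\zeta_j-\zeta_j'\|\le\frac{\|z_j-z_j'\|}{\sqrt{SP}}+\frac2{SP},\qquad \|\Psi_j-\Psi_j'\|=O\Big(\|\zeta_j-\zeta_j'\|+\frac1{MW}\Big).
\]
As $MW\ge SP$, we get $\sum_j\|\Psi_j-\Psi_j'\|^2=O(c_0^2+1/(SP^2))$. This is at most $1$ if $c_0$ is small and $n$ is large. Then
\[
\Psi^T\Psi'=\prod_j\Big(1-\tfrac12\|\Psi_j-\Psi_j'\|^2\Big)\ge\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Separation of the Exact and Noisy Runs}

In the next theorem, an \emph{algorithm} is any rule that assigns a probability distribution on $\R^n$ to the functions it is given. It may evaluate them and their derivatives everywhere, and it may know $L$, $\Gamma$, $\delta$ and $\eta$.

\begin{thm}\label{thm:lower}
There are absolute constants $C$ and $n_0$ such that the following holds. Let $n\ge n_0$, and let $L,\Gamma,\delta>0$ satisfy
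\[
C\log^2n\le T=L\Gamma/\delta^2\le n^{1/4}.
\]
Suppose an algorithm, given exact evaluations, returns a $\delta$-solution with probability at least $9/10$ on every problem that satisfies Assumptions~\ref{as:nlp} and has $n$ variables and at most $T$ constraints. Then there is such a problem, and noise of level
\[
\eta=\frac{C\log^{7/2}n}{\sqrt{nT}},
\]
for which every coupling of the exact and noisy runs satisfies
\[
\Pr\Big(\|x_*-\tilde x\|>\sqrt{\Gamma/L}\Big)\ge\frac34 .
\]
The objective of this problem is linear and is evaluated exactly. The noise in each constraint is a fixed $C^2$ function of $x$.
\end{thm}

\begin{proof}
\emph{Scaling.} Take $S=\lfloor T\delta_0^2/C_0\rfloor$. Since $\delta_0=\Theta(1/\log n)$, we have $S=\Theta(T/\log^2n)$. For large $C$, $81\le S$ and $S+2\le T\le n^{1/4}$. The number of variables is
\[
1+ND+Sn_z\le1+\frac n2+O(S^2PR)\le\frac n2+O\Big(\frac n{\log^3n}\Big)\le n,
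\]
and we add unused variables to make it $n$.

Let $l=C_0\delta/(L\delta_0)$, and replace each function $F$ of $\mathcal P_\theta$ by
\[
x\mapsto\frac{C_0\delta^2}{L\delta_0^2}\,F(x/l).
\]
This multiplies gradients by $\delta/\delta_0$ and Hessians by $L/C_0$. The objective gap becomes at most $C_0\delta^2S/(L\delta_0^2)\le\Gamma$. The scaled problem thus satisfies Assumptions~\ref{as:nlp}, and $x$ is a $\delta$-solution of it exactly when $x/l$ is a solution of $\mathcal P_\theta$. The distance in Lemma~\ref{lem:vec}(b) becomes
\[
l\,c_0\sqrt{SP}\ge c_0\sqrt{C_0P/2}\,\sqrt{\Gamma/L}\ge\sqrt{\Gamma/L}
\]
for $n\ge n_0$.

Let every $\theta_j'$ be a neighbor of $\theta_j$. By Lemma~\ref{lem:smooth}, exact evaluations of the scaled $\mathcal P_{\theta'}$ are noisy evaluations of the scaled $\mathcal P_\theta$, of level
\[
O(\epsilon/\delta_0^2)=O\Big(\frac{\log^2n}{\sqrt{SN}}\Big)=O\Big(\frac{\log^{7/2}n}{\sqrt{nT}}\Big).
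\]
With this noise, the noisy run on $\mathcal P_\theta$ is the exact run on $\mathcal P_{\theta'}$.

\emph{Averaging.} Suppose the theorem fails. Then for each such pair $(\theta,\theta')$ there is a coupling of the outputs $x,x'$ under which $\|x-x'\|\le\sqrt{\Gamma/L}$ with probability greater than $\frac14$. Draw $(\theta,\theta')$ as in Lemma~\ref{lem:spec}, and then draw $(x,x')$ from this coupling. Let $\Psi=\Psi(x/l,\theta)$ if $x$ is a $\delta$-solution, and $\Psi=0$ otherwise. Define $\Psi'$ in the same way. Both vectors are nonnegative, so Lemma~\ref{lem:vec}(b) gives
\[
\E[\Psi^T\Psi']\ge\frac12\Big(\frac14-\frac2{10}\Big)=\frac1{40}.
\]

On the other hand, given $(\theta,\theta')$, the law of $x$ depends only on $\theta$ and the law of $x'$ depends only on $\theta'$. Put $\psi_{\mathbf y}(\theta)=\E[\Psi_{\mathbf y}^2\mid\theta]^{1/2}$. By Lemma~\ref{lem:vec}(a), Lemma~\ref{lem:spec} applies to each $\psi_{\mathbf y}$. With the conditional Cauchy--Schwarz inequality we obtain
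\[
\E[\Psi^T\Psi']\le\sum_{\mathbf y}\E[\psi_{\mathbf y}(\theta)\psi_{\mathbf y}(\theta')]\le\frac1{80}\sum_{\mathbf y}\E[\psi_{\mathbf y}(\theta)^2]\le\frac1{80}.
\]
This is a contradiction.
\end{proof}

\subsection{Discussion of the Bounds}

The two theorems use different notions of agreement, and each uses the one that makes it stronger. Below the threshold, the two runs of Algorithm~\ref{alg} can be coupled to return the identical point with high probability. Above it, no algorithm and no coupling keeps the outputs within $\sqrt{\Gamma/L}$ with probability more than $\frac14$ on every problem. This distance does not shrink with $\delta$.

The lower bound applies in particular to two runs with a common seed. The upper bound concerns distributions, and a common seed need not realize the best coupling. Distributions that have densities with respect to one $\sigma$-finite measure can be sampled from a common seed so that any two disagree with probability at most twice their total variation distance \cite{AnS}. Doing this at each iteration, with noise independent of the seed, makes two runs of Algorithm~\ref{alg} identical except with probability $O(\eta T\sqrt{n\log(m+2)})$. We do not claim that this last bound is optimal.

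Theorem~\ref{thm:lower} concerns the returned point under worst-case noise. It makes no claim about independent random noise, as used in the experiments of \cite{OB}. Nor does it concern objective values, which are nearly equal at all solutions of our instances. The absolute constants are very large, and we have not tried to reduce them.

\section{Conclusions}

Reaching an approximately stationary point and reproducing the answer of an exact run need different amounts of precision. For smooth inequality constrained problems with a feasible starting point, gradient errors of order $\delta$ suffice for the first task, when value errors are $\delta/L$ times as large. For the second, the tolerable error is of order $\delta^2/\sqrt{nL\Gamma}$ up to logarithms, provided $C\log^2n\le T\le n^{1/4}$ and the number of constraints allowed is between $T$ and a polynomial in $n$. An SQP method with sampled steps attains this level in $O(T)$ evaluations, and additional evaluations cannot improve it by more than logarithmic factors.

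The threshold for $T>n^{1/4}$ is not determined here, because the records no longer fit in $\R^n$ once $T$ is much larger. Our proof also uses about $T/\log^2n$ constraints. It does not decide whether the same threshold holds with a fixed number of constraints, or with none.

\end{document}
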